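# Enumerating Safe Regions of Deep Neural Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for the *AllDNN-Verification* problem describe the safe inputs of a Deep Neural Network (DNN) by axis-parallel boxes, but their coverage guarantees require time exponential in the input dimension $d$. We show that this cost can be avoided. Given only the ability to evaluate the network, our method runs in time $(d/\eta)^{O(\log^2(1/\eta))}$. It returns a union of boxes that is safe up to an $\eta$ fraction and covers *every* safe box up to volume $\eta$. No assumption is made on the network, and the safe boxes may constrain all $d$ inputs. We also show that the exponent must grow as a power of the logarithm, unless NP has randomized quasi-polynomial algorithms. The main tool is a random peeling process. Whenever a safe box of volume $v$ exists, it finds a 99%-safe box of volume $v^{O(\log\log(1/v))}$ in time $\mathrm{poly}(d)\,v^{-O(\log\log(1/v))}$.

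## Introduction

A formal verifier reports whether a DNN violates a property somewhere in its input domain (Katz et al. 2017). To repair the network, or to restrict it to inputs where it can be trusted, one also needs to know where the property holds. Marzari et al. (2023) call this the *AllDNN-Verification* problem. Since it is #P-hard, they approximate the safe set by boxes whose safety is established statistically. Their method, $\epsilon$-ProVe, splits the domain recursively and samples each part. Its successor RF-ProVe (Marzari et al. 2025) obtains more compact answers by letting the boxes overlap.

Testing a given box takes a number of samples independent of the dimension. The guarantees on *finding* the boxes are much weaker. At precision $\epsilon$, the coverage theorems of both methods need at least on the order of $\epsilon^{-d}$ samples, which is the cost of inspecting the whole grid. Methods based on bound propagation (Kotha et al. 2023; Zhang, Wang, and Kwiatkowska 2024) give exact safety, but inherit the NP-hardness of verification.

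Some safe sets have no short description by boxes, so the natural question is a relative one. *If a few safe boxes cover a large volume, can we efficiently find nearly safe boxes that cover as much?* We answer this question for arbitrary networks and arbitrary boxes.

Our method repeatedly peels thin slices from the faces of a box. The slices are scored by a random experiment on the network. We prove that, for every safe box at once, an exponential measure of progress toward that box grows in expectation until the current box is nearly safe. Our contributions are as follows.

- We enumerate safe regions, competitively with every safe box, in time $(d/\eta)^{O(\log^2(1/\eta))}$ (Theorem 7). In particular, unions of arbitrary boxes can be learned by unions of boxes in quasi-polynomial time from membership queries (Corollary 8).
- We find one large, nearly safe box in time polynomial in $d$ and almost polynomial in the inverse volume (Theorem 6).
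- We give conditional lower bounds of the same form as these two upper bounds, with smaller powers in the exponents (Theorems 2 and 3). We also show that methods returning disjoint boxes cannot achieve our guarantee, whatever their splitting heuristic (Proposition 1).

## Preliminaries

### Safe Regions

We normalize the input domain to $[0,1]^d$ and encode the property in a single output, so that the safe set of a network $\mathcal N$ is
$$\Gamma=\{x\in[0,1]^d:\mathcal N(x)\ge0\}.$$
A *box* is a product of closed intervals of positive length, and $|B|$ is its volume. Partitions and disjointness are understood up to null sets. A box is *safe* if $B\subseteq\Gamma$, and *$\delta$-safe* if $|B\setminus\Gamma|\le\delta|B|$. Thus $1-\delta$ is the parameter $R$ of $\epsilon$-ProVe. For a nonnegative vector $b$, we write $|b|=\sum_i b_i$.

Our algorithms use only membership in $\Gamma$, which may be any measurable set. Evaluating $\mathcal N$, drawing a uniform number and performing an elementary operation on reals each count as one step. Our lower bounds concern ordinary randomized algorithms that are given a ReLU network with rational weights.

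### Learning Unions of Boxes

Covering a set with almost no false positives is *reliable learning* (Kalai, Kanade, and Mansour 2012). Here the hypothesis must also be a union of boxes. On the uniform Boolean cube, this is easy in quasi-polynomial time. A subcube of volume $\eta$ fixes only $\log_2(1/\eta)$ variables, so all candidates can be listed (Verbeurgt 1990). With membership queries, faster algorithms are known for decision trees (Blanc et al. 2021) and, with hypotheses that are not DNF formulas, for DNF (Jackson 1997; Gheorghiu 2026). For continuous inputs, large boxes need not have few constraints.

**Example 1.** Let $d\ge2$. For $S\subseteq\{1,\dots,d\}$, the box $\{x:x_i\le1-1/d\text{ for }i\in S\}$ has volume at least $1/4$. There are $2^d$ such boxes. Each constraint removes at most $1/d$ of the volume, yet together they can remove most of it.

Atıcı and Servedio (2008) learn unions of polynomially many boxes over large alphabets when each box constrains a sublogarithmic number of coordinates. Havasi, Parbhoo, and Doshi-Velez (2024) search for one large box around a given point, with a guarantee on its purity but no general guarantee on its volume. We know of no earlier quasi-polynomial algorithm for either of our two problems.

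## The $\eta$-Cover Problem

We ask for a nearly safe region that misses no significant part of any safe box.

**Definition 1** ($\eta$-Cover).

**Input:** a network $\mathcal N$ and $\eta\in(0,1/2]$.

**Output:** a family of boxes, with union $U$, such that

1. (coverage) $|B\setminus U|\le\eta$ for every safe box $B$;
2. (safety) every box of the family is $\eta$-safe, and $|U\setminus\Gamma|\le\eta|U|$.

The safety condition combines the per-box guarantee of $\epsilon$-ProVe with the bound on the union required by Marzari et al. (2025). A solution with at most $1/\eta$ boxes always exists: keep adding a safe box that violates the coverage condition. The difficulty is therefore purely computational.

### Hardness of $\eta$-Cover

The following results, proved in the supplementary material, delimit what is possible. First, overlaps are necessary, already at the value $R=99.5\%$ used in the experiments on $\epsilon$-ProVe.

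**Proposition 1.** *For every $m\ge100$ there is a union $\Gamma$ of $m$ boxes in $[0,1]^{2m}$ with the following property. Every family of disjoint $0.005$-safe boxes that covers $\Gamma$ up to volume $0.05$ has at least $0.04\exp(\sqrt m/10^4)$ members.*

Second, polynomial time is out of reach.

**Theorem 2.** *Fix $0<\gamma<1/4$, and let $n$ be the size of the network divided by $\eta$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized quasi-polynomial algorithm solves $\eta$-Cover with $n^{O((\log n)^\gamma)}$ boxes. In particular, none runs in that time.*

Third, there is a barrier even to finding a single box.

**Theorem 3.** *Consider an algorithm that receives $v$ and a ReLU network having a safe box of volume at least $v$. Suppose that it runs in time $\mathrm{poly}(\mathrm{size})\,v^{-r}$ and, with probability $2/3$, returns a $\frac12$-safe box of volume at least $v^r$. Then 3SAT instances of size $N$ can be decided in randomized time*

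1. *$\exp(N^{1-\Omega(1)})$, if $r$ is a constant;*
2. *$\exp(N/2^{\sqrt{\log N}})$, if $r=(\ln\ln(1/v))^\gamma$ for a certain absolute constant $\gamma>0$.*

Both conclusions are much stronger than a $2^{o(N)}$ algorithm. We state them explicitly instead of assuming the Exponential Time Hypothesis, because a recent preprint (arXiv:2612.34699) announces a refutation of its counting version.

## Peel: a Quasi-Polynomial Approach

Shrinking a box by thin slices is the idea of the PRIM heuristic (Friedman and Fisher 1999). Our rule for choosing the slices is different. Its analysis is related to the hard-core proof of the hypergraph container lemma by Campos and Samotij (2024), and its logarithmic loss resembles that of the spread lemma (Alweiss et al. 2021). Those results concern monotone set systems, whereas $\Gamma$ is arbitrary and can only be sampled.

### Probabilistic Peeling

A *chain* gives, for each coordinate $i$, nested intervals $I_i(s)$, $s\ge0$, of length $e^{-s}|I_i(0)|$. For $b\in\mathbb R_{\ge0}^d$, let $C(b)=\prod_i I_i(b_i)$, so that $|C(b)|=e^{-|b|}|C(0)|$. We start at $b=0$ and suppose that $C(a)$ is safe for an unknown vector $a$ with $|a|\le k$.

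Given $k\ge1$ and $\delta\in(0,1/2]$, set
$$M=13k,\qquad L=\ln\frac{4M}{\delta},\qquad c=24(L+1),\qquad \Theta=2(L+1)M,$$
$$h=\frac{\delta}{16cd},\qquad p=1-e^{-h},\qquad H=\lceil k/h\rceil .$$

**Slices.** Let $Y=\{1,\dots,d\}\times\{1,\dots,H\}$. At the current vector $b$, the element $(i,j)\in Y$ denotes the slice
$$I_i(b_i+(j-1)h)\setminus I_i(b_i+jh).$$
A set $S\subseteq Y$ determines a random point with independent coordinates. Coordinate $i$ is uniform in the slice $(i,j)\in S$ with least $j$. If there is no such slice, it is uniform in $I_i(b_i+Hh)$. Let $g(S)$ be the probability that this point is unsafe.

Write $\mu_p$ for the law of a set that contains each element independently with probability $p$. Slice $(i,j)$ has relative length $(1-p)^{j-1}p$. Hence the point is uniform in $C(b)$ when $S\sim\mu_p$, and $\mathbb E_{\mu_p}g$ is the unsafe fraction of $C(b)$.

**Scores.** For $t\in[0,1]$, put
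$$q=2pe^t,\qquad \bar q=\frac q{1-q},\qquad\theta=\frac pq .$$
Since $p\le1/64$, we have $2p\le\bar q\le6p$. For $X\subseteq Y$, let $X_\theta$ retain each element of $X$ independently with probability $\theta$. Define
$$f(X)=e^{\Theta t}\,\mathbb E\,g(X_\theta),\qquad w(X)=\frac1{1+f(X)}.$$
Thus $w(X)$ is close to one when points assembled from $X$ are almost never unsafe. For $y\notin X$, let
$$r_y(X)=\frac{w(X+y)}{w(X)},\qquad \sigma_y(X)=(1-r_y(X))^2,$$
where $X+y=X\cup\{y\}$. For $y\in X$, let $\sigma_y(X)=0$. Since $f(X+y)\ge(1-\theta)f(X)\ge f(X)/2$, we have $0<r_y\le2$ and $0\le\sigma_y\le1$.

**Estimates.** We estimate $f(X)$ and $f(X+y)$ from $n_0$ evaluations each, compute the corresponding ratio, and truncate it at $2$. The error in $r_y$ is at most the error in $f(X)$ plus twice the error in $f(X+y)$. The resulting score therefore satisfies $\mathbb E|\hat\sigma_y-\sigma_y|\le6e^\Theta/\sqrt{n_0}$. We choose $n_0=\mathrm{poly}(d)e^{O(ck)}$ so that, for all $t$, $X$ and $y$,
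$$\mathbb E|\hat\sigma_y-\sigma_y|\le\frac{\delta}{16cdk}.\tag{1}$$

> **Algorithm 1: Peel**
>
> **Input:** a chain, $k$ and $\delta$.
>
> 1. Set $b\leftarrow0$.
> 2. Repeat $T=\lceil8(ck+3)/\delta\rceil$ times:
>    - Draw $t\in[0,1]$ with density proportional to $e^{-Lt}$, and then draw $X\sim\mu_q$.
>    - Compute $\hat\sigma_y(X)$ for every slice $y$ of $C(b)$.
>    - For every $i$, increase $b_i$ by $\hat\tau_i=\frac p2\sum_j\hat\sigma_{(i,j)}(X)$.
> 3. Return the $T+1$ boxes $C(b)$ visited.

One run takes time $\mathrm{poly}(d)e^{O(ck)}$.

### Computation of the Cover

Peeling may also remove safe points, so we recurse on what it removes. Given $\eta$ and an integer $n\ge d/\eta$, set
$$k=3\ln\frac2\eta,\qquad\delta=\frac{\eta^2}8,\qquad K=\Big\lceil\frac{8d}\eta\Big\rceil,\qquad J=\Big\lceil3\Big(ck+\ln\frac4\eta\Big)\Big\rceil .$$
Note that $J=O(\log^2(1/\eta))$. Let $\Lambda$ be a sufficiently large fixed power of $n$.

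A *grid box* has all its endpoints at multiples of $1/K$. The *concentric chain* of a box $C$ shrinks each side about its midpoint.

A box $C(b)$ of this chain induces a partition of $C$. Cut each side of $C$ into the corresponding side of $C(b)$ and at most $2K$ *outer pieces*, obtained by cutting the remainder at the grid points. Then take all products. The cells other than $C(b)$ are the *children* of the pair $(C,C(b))$. An *exception* of a child is a coordinate in which it uses an outer piece. Every child has at least one.

> **Algorithm 2: Peel-Cover**
>
> 1. Create a cell, with counters $F=0$ and $W=1$, for each grid box that has at most $4\ln(2/\eta)$ sides different from $[0,1]$.
> 2. For each created cell $C$, with counters $F$ and $W$, and each integer $1\le j\le\Lambda e^{ck}$:
>    - Run Peel independently on the concentric chain of $C$. Every box visited becomes a *candidate*.
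>    - For each box visited and each resulting child, let $F'$ be $F$ plus the child's number of exceptions, and let $W'=jW$. Create the child, with these counters, if $F'\le J$ and $W'\le\Lambda^Je^{ck}$.
> 3. Scan the candidates. For each, use fresh samples to estimate, within $\delta/2$, its unsafe fraction and the fraction not covered by previously selected boxes. Select it if the first estimate is at most $3\delta/2$ and the second is at least $3\eta/8$.
> 4. Return the selected boxes.

### Theoretical Guarantees

Fix a vector $a$ such that $C(a)$ is safe and $|a|\le k$. Define
$$\mathrm{gain}(b)=\sum_i\min(a_i,b_i),\qquad\Psi(b)=\exp\big(c\cdot\mathrm{gain}(b)-|b|\big)\le e^{ck}.$$
For a run of Peel, let $\Psi^*$ be the value of $\Psi$ at the first $\delta$-safe box visited. Set $\Psi^*=0$ if there is no such box or if that value is below $3/4$. Both of our upper bounds follow from the next statement.

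**Proposition 4.** $\mathbb E\,\Psi^*\ge1/8$.

To prove it, we analyze one step under a tilted distribution. Let $A\subseteq Y$, to be thought of as the slices outside the safe box, and write $X^\circ=X\setminus A$. Define
$$D(X^\circ)=\mathbb E_{\mu_q}[w(X)\mid X^\circ],\qquad \rho(X)=\frac{\mu_q(X)\,w(X)}{D(X^\circ)},\qquad G(t)=-\mathbb E_{\mu_q}\ln D(X^\circ).$$
Under $\rho$, the set $X^\circ$ has its original distribution, and only $X\cap A$ is tilted. For $S\subseteq Y$, write $\sigma(S)=\sum_{y\in S}\sigma_y(X)$.

**Lemma 5.** *Suppose that $p|A|\le2k$ and that $g(S)=0$ whenever $S\cap A=\emptyset$. Then, for all $t\in[0,1]$, we have $0\le G(t)\le M$ and*
$$G(t)\le2\bar q\,\mathbb E_\rho\sigma(A)+2M\,\mathbb E_\rho(1-w),\tag{2}$$
$$G'(t)\ge\frac{\bar q}4\,\mathbb E_\rho\sigma(Y)+\Theta\,\mathbb E_\rho(1-w).\tag{3}$$

Roughly, (2) says that the useful scores are at least of order $G$, and (3) says that all the scores together are at most of order $G'$. For a box that is not $\delta$-safe, $G$ stays between $\delta/2$ and $M$. The ratio $G'/G$ is then at most $L$ on average.

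*Proof.* If $X\cap A=\emptyset$, then $w(X)=1$. Consequently
$$1\ge D\ge(1-q)^{|A|}\ge e^{-\bar q|A|}\ge e^{-12k}\ge2e^{-M},\tag{4}$$
which gives the bounds on $G$.

*Proof of (2).* Condition on $X^\circ$ throughout. Let $\mathrm{KL}$ be the relative entropy of the law of $X\cap A$ under $\rho$ with respect to its law under $\mu_q$. Then
$$-\ln D=\mathrm{KL}+\mathbb E_\rho\ln(1/w).\tag{5}$$

We use the subadditivity of entropy (Boucheron, Lugosi, and Massart 2013, Chapter 4). It says that relative entropy with respect to a product measure is at most the sum, over the coordinates, of the expected relative entropy of one coordinate given all the others.

Given the other coordinates, an element $y\in A$ is present under $\rho$ with probability $qr/(1-q+qr)$, where $r=r_y(X\setminus\{y\})$. The relative entropy of this Bernoulli law is at most its $\chi^2$-divergence, which equals
$$\frac{q(1-q)(1-r)^2}{(1-q+qr)^2}\le\bar q\,(1-r)^2\,\frac{1-q}{1-q+qr}.$$
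The last fraction is the conditional probability that $y$ is absent. Hence $\mathrm{KL}\le\bar q\,\mathbb E_\rho\sigma(A)$.

For $0<w\le1$, two applications of $1+\ln z\le z$, with $z=1/w$ and $z=e^{-M}/w$, give
$$w\ln\frac1w\le(1-w)\,w\Big(1+\ln\frac1w\Big)\le(1-w)(Mw+e^{-M}).$$
Take expectations under $\mu_q$, divide by $D$, and use (4):
$$\mathbb E_\rho\ln\frac1w\le M\,\mathbb E_\rho(1-w)+\frac{1-D}2\le M\,\mathbb E_\rho(1-w)-\frac{\ln D}2 .$$
Substituting both bounds in (5) and averaging over $X^\circ$ proves (2).

*Proof of (3).* All the expectations are finite sums of smooth functions of $t$. Since $dq/dt=q$, every function $\varphi$ that does not depend on $t$ satisfies
$$\frac d{dt}\mathbb E_{\mu_q}\varphi=\bar q\sum_y\mathbb E_{\mu_q}\big[\mathbf 1_{y\notin X}(\varphi(X+y)-\varphi(X))\big].$$
Since $d\theta/dt=-\theta$, and $\mathbb E\,g(X_\theta)$ is multilinear in the retention probabilities,
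$$\frac{\partial f(X)}{\partial t}=\Theta f(X)-\sum_{y\in X}\big(f(X)-f(X\setminus\{y\})\big).$$
For $y\notin A\cup X^\circ$, put
$$\bar r_y=\frac{D(X^\circ+y)}{D(X^\circ)}=\mathbb E_\rho[r_y\mid X^\circ]\in(0,2].$$

The function $G$ depends on $t$ through the law of $X^\circ$, the law of $X\cap A$, and $w$. The first two contribute to $G'$ the terms
$$\bar q\sum_{y\notin A}\mathbb E_\rho\big[\mathbf 1_{y\notin X}(-\ln\bar r_y)\big]\qquad\text{and}\qquad\bar q\sum_{y\in A}\mathbb E_\rho\big[\mathbf 1_{y\notin X}(1-r_y)\big].$$
For the third, use $wf=1-w$ and $w(X+y)(f(X+y)-f(X))=1-r_y(X)$. Its contribution is
$$\mathbb E_\rho\Big[w\frac{\partial f}{\partial t}\Big]=\Theta\,\mathbb E_\rho(1-w)-\sum_y\sum_{X\not\ni y}\rho(X+y)\,(1-r_y(X)).$$

We now collect the terms belonging to each $y$. If $y\in A$, then $\rho(X+y)=\bar q\,r_y\,\rho(X)$, and these terms sum to exactly $\bar q\,\mathbb E_\rho\sigma_y$.

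If $y\notin A$, then $\rho(X+y)=\bar q\,(r_y/\bar r_y)\,\rho(X)$. Conditionally on a set $X^\circ$ that does not contain $y$, the terms sum to $\bar q$ times
$$-\ln\bar r_y-\frac{\mathbb E_\rho[r_y(1-r_y)\mid X^\circ]}{\bar r_y}=(\bar r_y-1-\ln\bar r_y)+\frac{\mathrm{Var}_\rho(r_y\mid X^\circ)}{\bar r_y}.$$
On $(0,2]$ we have $z-1-\ln z\ge(1-z)^2/4$ and $1/z\ge1/4$. The right side is therefore at least $\frac14\mathbb E_\rho[(1-r_y)^2\mid X^\circ]$. Summing over $y$ proves (3). ∎

*Proof of Proposition 4.* We first show that, if $C(b)$ is not $\delta$-safe, then one step satisfies
$$\mathbb E\,\Psi(b+\hat\tau)\ge e^{\delta/8}\,\Psi(b).\tag{6}$$

Let $a_i'=\max(a_i-b_i,0)$ and $A=\{(i,j):j\le\lceil a'_i/h\rceil\}$. A set of slices that avoids $A$ produces a point of $C(a)$. Moreover, $p|A|\le k+dh\le2k$. So Lemma 5 applies.

We have $\Psi(b+\hat\tau)=\Psi(b)e^{V(\hat\tau)}$, where
$$V(\tau)=\sum_i\big(c\min(\tau_i,a_i')-\tau_i\big).$$
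Let $\tau$ be the step computed from the exact scores. The part of $\tau_i$ contributed by $A$ is at most both $\tau_i$ and $a_i'+h$. Since $cdh=\delta/16$,
$$V(\tau)\ge\frac{cp}2\sigma(A)-\frac p2\sigma(Y)-\frac\delta{16}.$$
The function $V$ is $c$-Lipschitz in the $\ell_1$ norm, and $p|Y|/2\le dk$. By (1), replacing $\tau$ with $\hat\tau$ loses at most a further $\delta/16$ in expectation.

Now use $\bar q/12\le p/2\le\bar q/4$. Inequalities (2) and (3) give
$$\frac{cp}2\mathbb E_\rho\sigma(A)\ge(L+1)G-\Theta\,\mathbb E_\rho(1-w),\qquad\frac p2\mathbb E_\rho\sigma(Y)\le G'-\Theta\,\mathbb E_\rho(1-w).$$
The terms containing $\Theta$ cancel in the difference, so
$$\mathbb E_\rho V(\hat\tau)-G\ge LG-G'-\delta/8.$$

Since $w\le1$, we have $\mu_q(X)\ge\rho(X)D(X^\circ)$. Jensen's inequality now yields
$$\mathbb E\,e^{V(\hat\tau)}\ge\mathbb E_t\mathbb E_\rho\,e^{V(\hat\tau)+\ln D}\ge\exp\big(\mathbb E_t[LG-G']-\delta/8\big).$$
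By the choice of the density of $t$,
$$\mathbb E_t[LG-G']=\frac L{1-e^{-L}}\big(G(0)-e^{-L}G(1)\big).$$
At $t=0$ we have $f\le1$. Also, $X_\theta\sim\mu_p$ when $X\sim\mu_q$. Hence
$$G(0)\ge\mathbb E_{\mu_q}(1-w)\ge\tfrac12\mathbb E_{\mu_p}g\ge\delta/2.$$
Finally, $e^{-L}G(1)\le e^{-L}M=\delta/4$ and $L/(1-e^{-L})\ge1$. This proves (6).

Let $\Psi_s$ be the potential after $s$ steps, and let $s^*$ be the first time at which the box is $\delta$-safe. By (6), the process $e^{-\delta s/8}\Psi_s$ stopped at $s^*$ is a submartingale starting at $1$. Therefore
$$1\le\mathbb E[\Psi_{s^*}\mathbf 1_{s^*\le T}]+e^{ck-\delta T/8}\le\Big(\mathbb E\,\Psi^*+\frac34\Big)+\frac18 .\qquad∎$$

The first consequence concerns a single box.

**Theorem 6.** *Let $v,\delta\in(0,1/2]$ and $\ell=\ln(\ln(1/v)/\delta)$. If there is a safe box of volume at least $v$, then a $\delta$-safe box of volume $v^{O(\ell)}$ can be found, with probability $0.99$, in time $\mathrm{poly}(d)\,v^{-O(\ell)}$.*

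*Proof.* Let $B$ be such a box, with side lengths $l_i$. Call a side *long* if $l_i\ge3/4$, and *short* otherwise. We have
$$B_i\supseteq[1-l_i,l_i]\ \text{ and }\ 2l_i-1\ge l_i^3\quad\text{for long sides},\tag{7}$$
while $l_i/3\ge l_i^5$ for short sides.

Draw $z$ uniformly from the cube. Among the subintervals of $[0,1]$ of length $e^{-s}$ that contain $z_i$, let $I_i(s)$ be the one whose midpoint is closest to $1/2$. For $z_i\le1/2$, this is
$$I_i(s)=\Big[\min\Big(z_i,\frac{1-e^{-s}}2\Big),\ \min\Big(z_i+e^{-s},\frac{1+e^{-s}}2\Big)\Big],$$
and the other case is symmetric. These intervals form a chain.

With probability at least $v^5$, the point $z$ lies in $B$ and in the middle third of every short side. In that event, $I_i(s)\subseteq B_i$ at length $2l_i-1$ for a long side, and at length $l_i/3$ for a short side. So $C(a)\subseteq B$ for some $a$ with $|a|\le k:=5\ln(1/v)$.

Run Peel with parameters $k$ and $\delta/2$. By Proposition 4, $\Psi^*>0$ with probability at least $e^{-ck}/8$. The run then visits a $(\delta/2)$-safe box of volume at least $\frac34e^{-ck}$.

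Repeat the whole experiment $O(v^{-5}e^{ck})$ times. Estimate the unsafe fraction of every visited box within $\delta/4$, and return the largest box whose estimate is at most $3\delta/4$. The bounds follow from $ck=O(\ell\ln(1/v))$. ∎

We can now state the main result.

**Theorem 7.** *For every measurable $\Gamma\subseteq[0,1]^d$, every $\eta\in(0,1/2]$ and every integer $n\ge d/\eta$, Peel-Cover runs in time $n^{O(\log^2(1/\eta))}$. With probability at least $1-2^{-n}$, the union $U$ of the returned boxes satisfies:*

1. *(coverage guarantee) $|B\setminus U|\le\eta$ for all safe boxes $B$ simultaneously;*
2. *(safety guarantee) every returned box is $\eta$-safe, and $|U\setminus\Gamma|\le\eta|U|$.*

Neither guarantee degrades with the dimension, and for fixed $\eta$ the time is polynomial in $d$. The proof charges both the peeled volume and the number of runs to the gain, whose total along a branch of the recursion is at most $k$.

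*Proof.* *Running time.* There are $n^{O(\log(1/\eta))}$ initial cells, and every created cell has depth at most $J$. A cell is specified by its initial ancestor, the run number $j$ and the visited box at each level, and the level, coordinate and piece of each of its at most $J$ exceptions.

Let $W_0=\Lambda^Je^{ck}$. The number of sequences of $s$ positive integers with product at most $W_0$ is at most
$$\sum_{j_1,\dots,j_s\ge1}\Big(\frac{W_0}{j_1\cdots j_s}\Big)^2\le2^sW_0^2 .$$
Since $T$ and $K$ are polynomial in $n$ and $ck\le J$, there are $(n\Lambda)^{O(J)}$ possible specifications. Step 2 therefore takes time $n^{O(J)}$.

By Hoeffding's inequality, polynomially many samples per candidate make all the estimates in Step 3 accurate with probability $1-2^{-n-1}$. This step also takes time $n^{O(J)}$. We assume from now on that the estimates are accurate.

*Safety.* Every selected box is $2\delta$-safe, and $2\delta\le\eta$. At least an $\eta/4$ fraction of it is new when it is selected. So the selected volumes sum to at most $4|U|/\eta$, and
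$$|U\setminus\Gamma|\le2\delta\cdot4|U|/\eta=\eta|U|.$$
We also record that every $\delta$-safe candidate ends with at most an $\eta/2$ fraction outside $U$.

*Successful runs.* Let $C$ be a created cell and $B^*$ a safe grid box. Call the pair *admissible* if $C(a)\subseteq B^*$ for some $a$ with $|a|\le k$, in the concentric chain of $C$. Use the coordinatewise least such $a$ to define $\Psi^*$.

Say that run $j$ on $C$ *succeeds* if $\Psi^*\ge j/\Lambda$. By Proposition 4, the success probabilities sum to $\mathbb E\lfloor\Lambda\Psi^*\rfloor\ge\Lambda/8-1$. Given $C$, the runs are independent, so they all fail with probability at most $e^{1-\Lambda/8}$.

There are at most $(K+1)^{2d}$ grid boxes and $(n\Lambda)^{O(J)}$ specifications of cells, with $J=O(\log^2n)$. If $\Lambda$ is a large enough fixed power of $n$, a union bound shows that every admissible pair has a successful run with probability $1-2^{-n-1}$. We assume this as well. A successful run $j$ supplies a $\delta$-safe candidate $C(b)$ with
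$$e^{-|b|}\ge\tfrac34\,e^{-c\cdot\mathrm{gain}(b)},\qquad j\le\Lambda\,e^{c\cdot\mathrm{gain}(b)}.\tag{8}$$

*Coverage.* Let $B$ be a safe box. We may suppose that $|B|>\eta$. Rounding its endpoints inward gives a safe grid box $B^*$ with $|B\setminus B^*|\le2d/K\le\eta/4$ and $|B^*|\ge\eta/2$.

The box $B^*$ has at most $4\ln(2/\eta)$ short sides. Keep those sides and replace the others by $[0,1]$. The result is an initial cell that contains $B^*$. By (7), it is admissible for $B^*$.

We grow a tree from this cell. At a node $C$, choose a candidate $C(b)$ that satisfies (8), and *mark* it. Among the children of $(C,C(b))$, discard those that meet $B^*$ in a null set. A remaining child is *lost* if its counter $F'$ exceeds $J$. Otherwise it becomes a node.

We check that every node is admissible and is created by the algorithm. In a remaining child, each outer piece lies in one grid interval and overlaps the corresponding side of $B^*$, so it is contained in that side. In every other coordinate, the child has the same midpoint as $C$, and the shrinkage it needs is $\max(a_i-b_i,0)$. So the vector $a'$ of the child satisfies
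$$|a'|\le|a|-\mathrm{gain}(b).$$
The child is therefore admissible, and the gains along any path sum to at most $k$. By (8), the product of the run numbers leading to a node is at most $\Lambda^Je^{ck}$, as required.

It remains to bound the lost volume. For a node or lost cell $C$, let $F(C)$ be its exception counter and $\mathrm{cost}(C)$ the sum of $|b|$ along the path leading to it. Give it the weight
$$2^{F(C)}\,e^{-\mathrm{cost}(C)}\,|C|.$$
The total weight of the children of a node is at most the weight of the node times
$$e^{-|b|}\prod_i\big(e^{-b_i}+2(1-e^{-b_i})\big)\le1,$$
since $2-e^{-s}\le e^s$. Hence the lost cells have total weight at most $1$.

A lost cell has depth at most $F(C)$, and $F(C)>J$. By (8), its weight is at least
$$2^{F(C)}(3/4)^{F(C)}e^{-ck}|C|\ge(3/2)^Je^{-ck}|C|\ge\frac4\eta|C|.$$
So the lost cells have total volume at most $\eta/4$.

The marked boxes and the lost cells together cover $B^*$. The marked boxes are disjoint $\delta$-safe candidates, so at most $\eta/2$ of their total volume lies outside $U$. Altogether,
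$$|B\setminus U|\le\eta/4+\eta/4+\eta/2=\eta.\qquad∎$$

**Corollary 8.** *Given $m$ and $\zeta\in(0,1/2]$, one can compute, in time $(dm/\zeta)^{O(\log^2(m/\zeta))}$ and with probability $0.99$, a union of boxes $U$ such that $|U\setminus\Gamma|\le\zeta|U|$ and $|U^*\setminus U|\le\zeta$ for every union $U^*$ of $m$ safe boxes. In particular, if $\Gamma$ is a union of $m$ boxes, then $U$ differs from $\Gamma$ in volume at most $2\zeta$.*

*Proof.* Apply Theorem 7 with $\eta=\zeta/m$ and $n=\lceil4d/\eta\rceil$, and sum the coverage guarantee over the $m$ boxes. ∎

## Discussion

We have shown that safe regions can be enumerated in quasi-polynomial time, competitively with every small family of safe boxes, and that a quasi-polynomial bound is necessary under a standard assumption. Exchanging $\Gamma$ with its complement gives the same results for unsafe regions. A coordinatewise change of variables extends them to independent inputs with known, continuous, strictly increasing distribution functions.

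The results are asymptotic. The constants are large, and we report no experiments. As with $\epsilon$-ProVe, safety is statistical, and the returned boxes may contain a small fraction of violations. Two questions remain open. The first is the correct power of the logarithm in Theorem 7, which lies between $1/4$ and $2$. The second is whether $\eta$-Cover can be solved in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\eta)}$.

## Supplementary Material

Each construction below has a parameter $p$. An input is *high* if it exceeds $1-p$, and *low* otherwise. The safe sets are described by minima and maxima of polynomially many affine functions, and hence by ReLU networks of polynomial size. Notation is local to each proof.

### Proof of Proposition 1

We use the product distribution for set disjointness of Babai, Frankl, and Simon (1986). Let $p=m^{-1/2}$, and arrange the inputs in $m$ pairs. Let $Z$ count the pairs in which both inputs are high, and let $\Gamma$ be the closure of $\{Z\ge1\}$. Then $\mathbb EZ=1$ and $|\Gamma|\ge1-1/e>0.63$.

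Call a box *large* if its volume is at least $\exp(-\sqrt m/10^4)$. Consider a large $0.005$-safe box, and let $\pi_j$ be the probability that both inputs of pair $j$ are high at a uniform point of it. At most $m/100$ sides are shorter than $1-p/100$. So at least $0.99m$ pairs have $\pi_j\ge0.99^2/m$.

If some $\pi_j\ge0.9$, then $\sum_j\pi_j\ge0.9+0.98\cdot0.99^2\ge1.86$. Otherwise,
$$0.005\ge\prod_j(1-\pi_j)\ge\exp\Big(-2.6\sum_j\pi_j\Big),$$
so $\sum_j\pi_j\ge2$. In both cases, $Z$ has mean at least $1.86$ on the box.

Disjoint large boxes of this kind therefore have total volume at most $1/1.86<0.54$. The other boxes of the family must cover volume at least $0.63-0.05-0.54=0.04$, and the bound follows. ∎

### Proof of Theorem 2

Khot and Ponnuswami (2006) prove the following. For every fixed $\kappa>0$, approximating the maximum independent set of an $N$-vertex graph within $N/2^{(\log N)^{3/4+\kappa}}$ is NP-hard under randomized quasi-polynomial reductions. We amplify this gap with independent blocks, as Alekhnovich et al. (2008) do for distribution-free learning.

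Fix $\gamma<\gamma'<1/4$. Given a graph with $N$ vertices, where $N$ is large, set
$$r=\lceil(\log N)^{\gamma'}\rceil,\qquad p=1/N,\qquad\eta=N^{-6}.$$
There are $r$ blocks of inputs, each with one input per vertex. A point is safe if, in every block, the high inputs form an independent set. Let $P$ be the set of points with exactly one high input in every block.

Suppose that the graph has an independent set of size at least $N^{1-1/r}$. Requiring all the inputs outside this set to be low gives a safe box. It meets $P$ in volume at least $(N^{-1/r}/e)^r\ge N^{-2}$. Any solution $U$ therefore satisfies $|P\cap U|\ge N^{-2}-\eta$.

Call an input *open* in a box if the corresponding side contains high values of total length at least $N^{-2}$. Call a point $x\in P$ *exposed* through the input $(j,u)$ if two conditions hold: this input is open in some returned box containing $x$, and $u$ is adjacent to the high vertex of $x$ in block $j$.

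The line through such a point in direction $(j,u)$ meets $U\setminus\Gamma$ in length at least $N^{-2}$. By Fubini's theorem, the points exposed through $(j,u)$ have volume at most $N^2\eta$. There are $rN$ inputs, so the unexposed points of $P\cap U$ have volume at least $N^{-2}/2$.

For a returned box, let $S_j$ consist of the vertices that are open in block $j$ and have no open neighbor there. This set is independent. At an unexposed point of $P$ in the box, the high input of block $j$ either belongs to $S_j$ or is not open. Such points therefore have volume at most
$$\prod_{j=1}^r\Big(\frac{|S_j|}N+N\cdot N^{-2}\Big).$$

If every $S_j$ of every box had size below $\sqrt N$, the solution would need at least $\frac12N^{-2}(\sqrt N/2)^r=N^{\Omega(r)}$ boxes. But $n=N^{O(1)}$, so it has only $N^{o(r)}$ boxes. Hence some $S_j$ has size at least $\sqrt N$.

Return the largest $S_j$, or a single vertex if they are all empty. On every graph, this approximates the maximum independent set within $\max(\sqrt N,N^{1-1/r})$ in quasi-polynomial time. Taking $\kappa<1/4-\gamma'$ completes the proof. ∎

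### Proof of Theorem 3

A Label Cover instance is a bipartite graph with a set of allowed pairs of labels on each edge. We use the theorem of Moshkovitz and Raz (2010), with the size bound given by Dinur and Harsha (2013). There is a constant $\beta\in(0,1)$ such that, for $2\le s\le\log N$, 3SAT of size $N$ reduces in polynomial time to Label Cover with
$$E\le N\,2^{O((\log N)^\beta)}\ \text{ edges}\qquad\text{and}\qquad\log|\Sigma|\le s^{O(1)},$$
where $\Sigma$ is the set of labels. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than a $1/s$ fraction of the edges. By taking disjoint copies, we may assume that $E\ge N$.

Our reduction combines list decoding in the style of Lund and Yannakakis (1994) with a birthday argument (compare Aaronson, Impagliazzo, and Moshkovitz 2014). In case 1, round $r$ up to an integer. In case 2, take $r=\lceil(\ln N)^\gamma\rceil$. This bounds the exponent of the algorithm, because $\ln(1/v)\le N$ below.

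*Construction.* Put $\ell=16r$, $s=16\ell^2$ and $\Delta=\lceil\log_2|\Sigma|\rceil$. Choose a prime $Q\in[4\ell\Delta,8\ell\Delta]$, so that $Q=\ell^{O(1)}$. For a small enough absolute $\gamma$ and large $N$, we have $s\le\log N$ and $Q^2\le(\log N)^{(1-\beta)/2}$.

Represent the labels by the graphs in $\mathbb F_Q^2$ of distinct polynomials of degree below $\Delta$. Each graph has $Q$ points, and two graphs share fewer than $\Delta$. The union of $2\ell$ graphs has at least $2\ell Q-2\ell^2\Delta>\ell Q$ points. So a set of at most $\ell Q$ points contains fewer than $2\ell$ graphs.

Give each vertex as many copies as its degree, and give each copy $Q^2$ inputs indexed by $\mathbb F_Q^2$. There are $2E$ copies. A *test* consists of an edge and one copy of each endpoint. It passes if, for some allowed pair of labels, all the inputs in the two corresponding graphs are low. A point is safe if every test passes.

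Choose a power of two $p$ with $2E^{-1/(4Q^2)}\le p\le4E^{-1/(4Q^2)}$. For large $N$ we have $p\le1/2$. Put $v=e^{-4pEQ}$.

*Satisfiable case.* Fix a satisfying labeling, and require the graph of the correct label to be low in every copy. This gives a safe box of volume $(1-p)^{2EQ}\ge v$.

*Unsatisfiable case.* Consider any box of volume at least $v^r$. Call an input *cut* if its side has length at most $1-p/2$. There are at most $8rEQ$ cut inputs. So at most $E/2$ copies have more than $\ell Q$ cut inputs, and we call these copies *big*. Call a test *covered* if its cut inputs contain the graphs of an allowed pair of labels.

Choose a test by drawing a uniform edge and uniform copies of its endpoints. Each copy occurs with probability $1/E$, so a big copy occurs with probability at most $1/2$.

The probability that the test is covered and has no big copy is at most $(2\ell)^2/s=1/4$. To see this, let each vertex choose a uniform copy, and then a uniform label among those whose graphs are entirely cut in that copy (any label if there is none). If the copies chosen for an edge form such a test, the edge is satisfied with probability at least $(2\ell)^{-2}$.

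Uncovered tests thus have probability at least $1/4$. Take a maximal family of uncovered tests with no shared copies. Every uncovered test uses a copy from this family, so the family has at least $E/8$ members.

At a uniform point of the box, each uncut input is high with probability at least $p/2$. An uncovered test fails when all its uncut inputs are high. The tests of the family therefore fail independently, each with probability at least $(p/2)^{2Q^2}\ge E^{-1/2}$. The safe fraction of the box is at most $\exp(-\sqrt E/8)$.

*Conclusion.* We distinguish the two cases by running the algorithm up to its time bound, checking the volume of its output, and sampling from it. This takes time $\mathrm{poly}(N)\,v^{-r}$, where
$$r\ln(1/v)\le16rQ\,E^{1-1/(4Q^2)}.$$
For constant $r$, this is $N^{1-\Omega(1)}$. In case 2, it is at most
$$N\cdot2^{O((\log N)^\beta)-\frac14(\log N)^{(1+\beta)/2}}=o\big(N/2^{\sqrt{\log N}}\big).\qquad∎$$
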